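# The optimal price of a known background for an arbitrary hidden density in a mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ points from $\theta h+(1-\theta)f$, with $\theta$ and $h$ known, and compare the estimation of $f$ with its estimation from $n$ clean points drawn from $f$. No smoothness, positivity or entropy condition is imposed. If $(1-\theta)N\ge 200n$, every clean estimator has a counterpart in the mixture model whose $L^1$ risk, at every $f$, is at most a constant times
$$\text{clean risk}+\frac{\sqrt\theta\,n}{(1-\theta)^2N}+e^{-n}.$$
The middle term has optimal order for $n\le(1-\theta)^2N\le c\theta n^2$. For fixed $\theta$, a clean $L^1$ rate $n^{-\gamma}$ therefore becomes at worst $N^{-\gamma/(1+\gamma)}$, and this occurs for every $0<\gamma\le1$. We give analogues for Hellinger loss, for $L^p$ loss with bounded densities, and for an unknown background density. We also show that, for fixed $\theta$, a known background at most squares the sample complexity of any testing problem. The estimators are shown to exist, but are not claimed to be efficiently computable.

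**AMS subject classifications:** 62G07, 62C20, 62B10, 62G35

**Keywords:** mixture model; hidden density; minimax risk; mutual information; contamination

## 1. Introduction

Let $Y_1,\dots,Y_N$ be independent random vectors in $\Omega=[0,1]^d$ with density
$$g(x)=\theta h(x)+(1-\theta)f(x).\tag{1}$$
The ratio $\theta\in(0,1)$ and the background density $h$ are known, and the density $f$ is to be estimated. Observations $X_1,\dots,X_n$ drawn from $f$ itself are called *clean*. We write
$$\varepsilon=1-\theta,\qquad N_*=\varepsilon^2N.$$

In multiple testing, $h$ is the null density and $f$ is the alternative [6, 16]. Estimators of a smooth $f$ were studied by Nguyen and Matias [15] and Chagny et al. [3]. When $h$ is unknown, (1) is the contamination model of Huber [9]; see Liu and Gao [12] for density estimation in that setting.

Kou and Liang [11] constructed wavelet estimators for (1) and obtained $L^p$ rates over Besov balls. Their exponents are those of Donoho et al. [5] for clean observations, so the background does not affect them. This raises a question about the model itself. Is a known background always harmless, and if not, how much can it cost?

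The existing general methods do not settle this question. The robust estimators of Yatracos [24], Chen et al. [4] and Baraud et al. [1] have risk bounds in terms of the entropy or dimension of the class, and these bounds can far exceed the clean risk. Approximation in Le Cam distance requires smoothness and densities that are not too small [19].

The closest work is that of Ben-David et al. [2], who proved that every class learnable in total variation remains learnable under additive contamination. They run the clean estimator on all subsamples and select among the results. Applied to (1) with fixed $\theta$, this method adds a term of order $\sqrt{n/N}$ to the $L^1$ error. It turns a clean rate $n^{-\gamma}$ into $N^{-\gamma/(1+2\gamma)}$.

We determine the optimal additional term. Up to a constant factor and a term $e^{-n}$, any clean estimator can be matched at all densities simultaneously, with the following remainders.

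| Loss | Known $h$ | Unknown $h$, $\theta\le1/2$ |
|---|---|---|
| $L^1$ | $\sqrt\theta\,n/N_*$ | $\sqrt{\theta n/N}+\theta$ |
| Squared Hellinger | $\theta n/N_*$ | $\theta$ |

The upper bounds require $\varepsilon N$ to exceed a constant multiple of $n$. Matching lower bounds hold for $n\le N_*\le c\theta n^2$ when $h$ is known, and for $N\ge n\ge C/\theta$ when it is not. For bounded densities and known $h$ we also treat $L^p$ loss, $1<p<\infty$. For $p>2$ the bounds match when $\theta$ is bounded away from zero. Finally, $N$ of order $n+\theta n^2/\varepsilon^2$ suffices for every testing problem that is solvable with $n$ clean observations, and this order is optimal.

All the upper bounds follow from one inequality. Relative to about $n$ clean observations, the mixture with known $h$ loses at most $O(\theta n^2/N_*)$ nats of information about any random variable. We supply the missing information through an artificial Gaussian observation, and then show that further mixture observations make it unnecessary.

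Section 2 collects the tools. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 gives two examples.

## 2. Losses and information

We use the losses
$$\ell_p(u,w)=\|u-w\|_p^p\quad(1\le p<\infty),\qquad \ell_H(u,w)=\int_\Omega(\sqrt u-\sqrt w)^2.$$
For $\ell_1$ and $\ell_H$, let $\mathcal D$ be the set of all densities on $\Omega$. For $\ell_p$ with $p>1$, let $\mathcal D$ be the set of densities bounded by a fixed $B\ge3$. We always assume $f,h\in\mathcal D$.

For $\ell_H$ we put $p=2$. Each loss $\ell$ is then bounded on $\mathcal D$ and convex in each argument, and $\ell^{1/p}$ is a metric. In Sections 2–4, the constants in $\lesssim$ depend only on $p$ and $B$. Estimators may be randomized.

For $\mathcal F\subseteq\mathcal D$, let $R_0(n,\mathcal F)$ be the minimax risk from $n$ clean observations, and let $R_\theta(N,\mathcal F)$ be the minimax risk in (1). We write $R^{\rm rob}_\theta(N,\mathcal F)$ when the estimator may not depend on $h$ and the supremum is also taken over $h$.

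For $y\ge0$ and $z>0$, put
$$D(y,z)=y\ln\frac yz-y+z=(y-z)^2\int_0^1\frac{1-t}{z+t(y-z)}\,dt.\tag{2}$$
The integral form gives
$$\frac{(y-z)^2}{2\max(y,z)}\le D(y,z)\le\frac{(y-z)^2}{z}.\tag{3}$$
The Kullback–Leibler divergence of two densities is $\mathbb K(u,w)=\int D(u,w)$. By [22, Section 2.4] and (3),
$$\|u-w\|_1^2\le2\mathbb K(u,w),\qquad \ell_H(u,w)\le\mathbb K(u,w),\qquad \|u-w\|_2^2\le2B\,\mathbb K(u,w),\tag{4}$$
where the last inequality assumes $u,w\le B$.

Mutual information is denoted by $I$, and $Y^t=(Y_1,\dots,Y_t)$. For a random vector $\Phi$ in a Hilbert space, let
$$\operatorname{mmse}(\Phi\mid W)=\mathbb E\|\Phi-\mathbb E[\Phi\mid W]\|^2.$$

**Lemma 1** (Schoenberg [20]). *For $\ell=\ell_H$, and for $\ell=\ell_p$ with $1\le p\le2$, there is a map $\Phi$ into a separable Hilbert space such that $\ell(u,w)=\|\Phi(u)-\Phi(w)\|^2$.*

*Proof.* Take $\Phi(u)=\sqrt u$ for $\ell_H$ and $\Phi(u)=u$ for $\ell_2$. For $p<2$, take a suitable multiple of $(x,t)\mapsto(e^{itu(x)}-1)|t|^{-(1+p)/2}$ in $L^2(\Omega\times\mathbb R)$. □

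**Lemma 2** (Guo, Shamai and Verdú [8]). *Let $\Phi$ be a bounded random vector in $\mathbb R^J$. Let $U=\sqrt\sigma\,\Phi+\xi$, where $\xi$ is standard Gaussian and independent of $(\Phi,W)$. Then*
$$\frac\sigma2\operatorname{mmse}(\Phi\mid W,U)\le I(U;\Phi\mid W)\le\frac\sigma2\operatorname{mmse}(\Phi\mid W).$$

*Proof.* By [8, Theorem 2], applied conditionally on $W$, the derivative of the information in $\sigma$ is $\frac12\operatorname{mmse}(\Phi\mid W,U)$. This is nonincreasing in $\sigma$. Integrate from $0$. □

**Lemma 3.** *Let $\vartheta$ index a family of densities on $\Omega^N$. Let the action space be a closed bounded convex subset of a separable Hilbert space. Suppose each loss $L_\vartheta(a,y)\ge0$ is bounded, measurable in the data $y$, and convex and continuous in the action $a$. If every finitely supported prior has Bayes risk at most $\mathbb E\,b(\vartheta)$, then some estimator has risk at most $b(\vartheta)$ for every $\vartheta$.*

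*Proof.* The estimators form a convex, weakly compact subset of a Hilbert-valued $L^2(\Omega^N)$. Each risk is convex and, by Fatou's lemma, lower semicontinuous, hence weakly lower semicontinuous. The minimax theorem [21] gives the claim for any finite set of parameters with $b(\vartheta)<\infty$. The finite intersection property gives it for all parameters. □

We also use the Chernoff bound
$$\mathbb P(S<n)\le e^{-n}\quad\text{if $S$ is binomial and }\mathbb ES\ge8n.\tag{5}$$

## 3. Lower bound estimation

We store the same bits in two parts of a density. In one part the density is small, so clean observations read the bits easily, but the background conceals them. In the other part the bits contribute to the loss. Faster estimation in regions of low density is studied in [17], and a small mass that identifies a distribution is used in [2].

The densities below depend on the first coordinate only. Fix an integer $M\ge1$ and numbers $0<q\le1/2$, $0\le a\le1/2$ and $0<w\le1$. Split $[0,1/2)$ into $2M$ equal intervals $A_k^{\pm}$. Choose $2M$ disjoint intervals $B_k^\pm\subset[1/2,1]$, each of length $w/(4M)$. For $\omega\in\{-1,1\}^M$, let
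$$f_\omega=4q\sum_{k=1}^M\mathbf 1_{A_k^{\omega_k}}+2(1-q)\mathbf 1_{[1/2,1]}+a\sum_{k=1}^M\omega_k\big(\mathbf 1_{B_k^+}-\mathbf 1_{B_k^-}\big).\tag{6}$$
These are densities bounded by $3$. Let $\mathcal F$ be this family and put $\Lambda=\ell(f_\omega,f_{-\omega})$. Then
$$\Lambda=\tfrac12(4q)^p+\tfrac w2(2a)^p\ \text{ for }\ell_p,\qquad \Lambda\ge2q\ \text{ for }\ell_H.\tag{7}$$

**Lemma 4.** *We have $R_0(n,\mathcal F)\le\Lambda e^{-nq/M}$. Suppose that $N$ observations have density $g_\omega$, and that $N\ell_H(g_\omega,g_{\omega'})\le1/4$ whenever $\omega,\omega'$ differ in one coordinate. Then every estimator of $f_\omega$ has maximal risk at least $2^{-p-2}\Lambda$. If $g_\omega=\theta+\varepsilon f_\omega$, such neighbours satisfy*
$$N\ell_H(g_\omega,g_{\omega'})\le\frac{N_*}{M}\Big(\frac{4q^2}{\theta}+2a^2w\Big).\tag{8}$$

*Proof.* The loss between two members of $\mathcal F$ is $\Lambda/M$ times their Hamming distance. One clean observation in $A_k^+\cup A_k^-$ reveals $\omega_k$, and there is none with probability at most $e^{-nq/M}$. This proves the first claim.

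Under the second hypothesis, neighbouring product laws have total variation distance at most $1/2$. By Assouad's lemma [22, Theorem 2.12], every estimator of $\omega$ has maximal expected Hamming error at least $M/4$. Projecting a density estimator onto $\mathcal F$ multiplies its loss by at most $2^p$. This proves the second claim.

For (8), use $\ell_H(g,g')\le\int(g-g')^2/(g+g')$. On $A_k^+\cup A_k^-$, of length $1/(2M)$, we have $|g-g'|=4\varepsilon q$ and $g+g'\ge2\theta$. On $B_k^+\cup B_k^-$, of length $w/(2M)$, we have $|g-g'|=2\varepsilon a$ and $g+g'\ge1$. □

Define the remainders
$$\psi=\begin{cases}\big(\sqrt\theta\,n/N_*\big)^{\min(p,2)},&\ell=\ell_p,\\ \theta n/N_*,&\ell=\ell_H,\end{cases}\qquad
\psi^{\rm rob}=\begin{cases}\sqrt{\theta n/N}+\theta,&\ell=\ell_1,\\ \theta,&\ell=\ell_H.\end{cases}$$

**Theorem 1.** *For every $A\ge1$ there is $c=c(A,p)>0$ with the following properties.*

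*(a) If $h\equiv1$ and $n\le N_*\le c\theta n^2$, there is a finite class $\mathcal F$ of densities bounded by $3$ such that*
$$R_\theta(N,\mathcal F)\ge A\,R_0(n,\mathcal F)+c\,\psi.$$

*(b) If $\ell\in\{\ell_1,\ell_H\}$, $\theta\le1/2$ and $N\ge n\ge1/(c\theta)$, there is such a class with*
$$R^{\rm rob}_\theta(N,\mathcal F)\ge A\,R_0(n,\mathcal F)+c\,\psi^{\rm rob}.$$

**Remark 1.** Since $A$ is arbitrary, the remainder cannot be reduced in order by enlarging the constant in front of the clean risk.

*Proof.* Put $\kappa=\ln(2^{p+3}A)$. In both parts we arrange that $nq/M\ge\kappa$ and that the hypothesis of Lemma 4 holds. The minimax risk is then at least $AR_0(n,\mathcal F)+2^{-p-3}\Lambda$.

(a) Take
$$M=\Big\lfloor\frac{\theta n^2}{32\kappa^2N_*}\Big\rfloor,\qquad q=\frac{\kappa M}n,\qquad a^2w=\frac M{16N_*},$$
with $w=1$ if $p\le2$ and $a=1/2$ if $p>2$. For small $c$ we have $M\ge1$. Since $N_*\ge n$, the restrictions on $q,a,w$ hold. Each term on the right of (8) is at most $1/8$. Finally, $M\ge\theta n^2/(64\kappa^2N_*)$, so (7) bounds $\Lambda$ below by a multiple of $\psi$ depending only on $A$ and $p$.

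(b) Take $q=\theta$, $M=\lfloor\theta n/\kappa\rfloor\ge1$, $w=1$ and $a^2=M/(16N)$. Use the backgrounds
$$h_\omega=4\varepsilon\sum_{k=1}^M\mathbf 1_{A_k^{-\omega_k}}+2\theta\,\mathbf 1_{[1/2,1]}.$$
Then $g_\omega=\theta h_\omega+\varepsilon f_\omega$ equals $4\varepsilon\theta$ throughout $[0,1/2)$. Neighbours differ only on $B_k^+\cup B_k^-$, where their sum is at least $1$. Hence $N\ell_H(g_\omega,g_{\omega'})\le2Na^2/M=1/8$. By (7), $\Lambda=2\theta+a$ for $\ell_1$ and $\Lambda\ge2\theta$ for $\ell_H$. □

## 4. Upper bound estimations

### 4.1. The information hidden by the background

For a bounded random variable $F\ge0$, write $\operatorname{Ent}F=\mathbb E\,D(F,\mathbb EF)$, with $\operatorname{Ent}0=0$.

**Lemma 5.** *For bounded random variables $F,G\ge0$,*
$$\operatorname{Ent}F\le8\operatorname{Ent}(F+G)+2\,\mathbb EG.$$
*If $G$ is constant, then for every $k\ge1$,*
$$\operatorname{Ent}F\le8k\operatorname{Ent}(F+G)+2G/k.$$

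*Proof.* Let $z=\mathbb E(F+G)$, which we may assume positive. We claim that
$$D(F,z)\le8D(F+G,z)+2G.$$
If $F\ge z$, this holds because $D(\cdot,z)$ increases on $[z,\infty)$. If $F<z$ and $G\ge(z-F)/2$, then (3) gives $D(F,z)\le z-F\le2G$. In the remaining case $z-F-G\ge(z-F)/2>0$, and (3) gives
$$D(F+G,z)\ge\frac{(z-F)^2}{8z}\ge\frac18D(F,z).$$
Taking expectations proves the first inequality, because $\mathbb ED(F,z)=\operatorname{Ent}F+D(\mathbb EF,z)\ge\operatorname{Ent}F$.

For the second, apply the first with $G/k$ in place of $G$. Since $y+G/k\ge(y+G)/k$ for $y\ge0$, formula (2) gives $\operatorname{Ent}(F+G/k)\le k\operatorname{Ent}(F+G)$. □

From now on $\vartheta=(f,h)$ has a finitely supported prior. A *$\lambda$-thinned observation* $Z_i$ equals a clean observation $X_i$ with probability $\lambda$, and is otherwise reported as missing.

**Theorem 2.** *Let $U$ be a random element that is independent of the observations given $\vartheta$. Suppose either that $\lambda=\varepsilon/8$, or that $h$ is nonrandom and $0<\lambda\le\varepsilon/8$. Then, for every $m\ge1$,*
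$$I(U;Z^m)\le I(U;Y^m)+\Delta,\qquad \Delta=\frac{16\,\theta m\lambda^2}{\varepsilon^2}.\tag{9}$$

**Remark 2.** With $\Delta=0$, relation (9) would be the less noisy order of Körner and Marton [10]; see also [13]. The passage below from one observation to $m$ is the usual tensorization argument for that order [18]. The essential feature of (9) is that $\Delta$ is quadratic in $\lambda$. For known $h$ and a fixed expected clean sample size $m\lambda$, it decreases like $1/m$.

*Proof.* For each $x$, apply Lemma 5 to $F=\varepsilon\,\mathbb E[f(x)\mid U]$ and $G=\theta\,\mathbb E[h(x)\mid U]$, with $k=\varepsilon/(8\lambda)$. We have
$$\int\operatorname{Ent}F\,dx=\varepsilon I(U;X_1),\qquad\int\operatorname{Ent}(F+G)\,dx=I(U;Y_1),\qquad\int\mathbb EG\,dx=\theta.$$
Integrating and dividing by $8k$ gives
$$I(U;Z_1)=\lambda I(U;X_1)\le I(U;Y_1)+\Delta/m.\tag{10}$$

This holds for every joint law of $(U,\vartheta)$. It therefore holds conditionally on any $W$ such that the new observation is independent of $(U,W)$ given $\vartheta$.

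Put $W_j=(Y_1,\dots,Y_{j-1},Z_{j+1},\dots,Z_m)$. By the chain rule,
$$I(U;Z^m)-I(U;Y^m)=\sum_{j=1}^m\big[I(U;Z_j\mid W_j)-I(U;Y_j\mid W_j)\big]\le\Delta.\qquad\square$$

For the same reason, (9) holds conditionally on earlier observations.

The next lemma combines (9) with two known devices. One is a Gaussian observation carrying little information, as in El Alaoui and Montanari [7]. The other is the chain rule for predictive densities, as in Yang and Barron [23].

**Lemma 6.** *Let $m,\lambda,\Delta$ be as in Theorem 2, and let $m_0\ge0$ and $m'\ge1$. Let $\Phi=\Phi(f,Y^{m_0})$ be bounded and Hilbert-valued. Suppose that $\operatorname{mmse}(\Phi\mid Y^{m_0},Z^m)\le v$ with $v>0$. Then there are a random vector $U$, generated from $(f,Y^{m_0})$ and independent noise, and an integer $t\in[m_0+m,\,m_0+m+m')$ such that*
$$\operatorname{mmse}(\Phi\mid Y^t,U)\le2v,\qquad I(U;\vartheta\mid Y^t)\le2\Delta,\qquad I(U;Y_{t+1}\mid Y^t)\le\frac{2\Delta}{m'}.$$

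*Proof.* Let $J$ be the size of the support of the prior. Given $Y^{m_0}$, the vector $\Phi$ has at most $J$ values. Replacing them by the columns of the square root of their Gram matrix, we may assume $\Phi\in\mathbb R^J$.

Take $U$ as in Lemma 2, with $\sigma=2\Delta/v$. For any fresh sample $W$,
$$I(U;\vartheta\mid Y^{m_0},W)=I(U;\vartheta\mid Y^{m_0})-I(U;W\mid Y^{m_0}).$$
Thus Theorem 2 and the upper bound in Lemma 2 give
$$I(U;\vartheta\mid Y^{m_0+m})\le I(U;\vartheta\mid Y^{m_0},Z^m)+\Delta\le\frac{\sigma v}2+\Delta=2\Delta.$$
The lower bound in Lemma 2 now gives $\operatorname{mmse}(\Phi\mid Y^{m_0+m},U)\le4\Delta/\sigma=2v$. Both inequalities persist when observations are added. Finally,
$$\sum_{t=m_0+m}^{m_0+m+m'-1}I(U;Y_{t+1}\mid Y^t)\le I(U;\vartheta\mid Y^{m_0+m})\le2\Delta,$$
so some term is at most $2\Delta/m'$. □

### 4.2. Estimation of the hidden density

**Theorem 3.** *Let $h\in\mathcal D$ be known and let $\varepsilon N\ge200n$. Let $\hat f$ be any estimator based on $n$ clean observations. If $\ell=\ell_H$, or $\ell=\ell_p$ with $1\le p\le2$, there is an estimator $\tilde f$ in model (1) such that*
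$$\mathbb E_f\,\ell(\tilde f,f)\lesssim\mathbb E_f\,\ell(\hat f,f)+\psi+e^{-n}\qquad\text{for every }f\in\mathcal D.$$
*For $\ell_p$ with $p>2$, the same holds with $(n/N_*)^2$ in place of $\psi$.*

**Theorem 4.** *Let $\ell\in\{\ell_1,\ell_H\}$, $\theta\le1/2$ and $N\ge256n$. For every estimator $\hat f$ based on $n$ clean observations there is an estimator $\tilde f$ in model (1), not depending on $h$, such that*
$$\mathbb E_{f,h}\,\ell(\tilde f,f)\lesssim\mathbb E_f\,\ell(\hat f,f)+\psi^{\rm rob}+e^{-n}\qquad\text{for all densities }f,h.$$

**Remark 3.** In the ranges of Theorem 1, the term $e^{-n}$ is dominated by the remainder. The upper and lower bounds therefore match, except for a factor $\theta$ when $p>2$. Since $\tilde f$ does not depend on a class, it inherits the adaptation properties of $\hat f$, up to the additive terms.

**Remark 4.** Suppose that $n\ge\ln(1/\alpha)$ clean observations give $L^1$ risk $\alpha$. With known $h$, risk $O(\alpha)$ is reached with $O\big(n(1+\sqrt\theta/\alpha)/\varepsilon^2\big)$ observations. A background with $\theta\le\min(\alpha^2,1/2)$ thus costs only a constant factor. By Theorem 1, a background with $\alpha^2\ll\theta\ll\alpha$ can cost an unbounded factor, although it changes the density by much less than the required accuracy.

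*Proof of Theorems 3 and 4.* Fix a finitely supported prior under which $\hat f$ has finite risk. In Theorem 3, $h$ is nonrandom.

We will always have $m\lambda\ge8n$. Let $\check f$ be $\hat f$ applied to the first $n$ nonmissing entries of $Z^m$, and let $\check f\equiv1$ if there are fewer. By (5), with $C$ an upper bound for $\ell$ on $\mathcal D$,
$$\mathbb E\,\ell(\check f,f)\le r:=\mathbb E\,\ell(\hat f,f)+Ce^{-n}.$$

*Step 1: the losses of Lemma 1.* Choose the parameters as follows.

- For Theorem 3, take $m=m'=\lfloor N/2\rfloor$ and $\lambda=8n/m\le\varepsilon/8$. Then $\Delta=1024\,\theta n^2/(\varepsilon^2m)$.
- For Theorem 4, take $m=\lceil64n/\varepsilon\rceil\le128n$, $m'=N-m$ and $\lambda=\varepsilon/8$. Then $\Delta\le32\,\theta n$.

In both cases $m'\ge m$ and $m'\ge N/3$. Apply Lemma 6 with $m_0=0$, $v=r$ and the map $\Phi$ of Lemma 1. Put
$$f'=\mathbb E[f\mid Y^t,U],\qquad f''=\mathbb E[f\mid Y^t],$$
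and define $g',g''$ in the same way. Note that $f''$ is an estimator in model (1).

Let $f^\circ$ be a conditionally independent copy of $f$ given $(Y^t,U)$. By Jensen's inequality,
$$\mathbb E\,\ell(f',f)\le\mathbb E\,\ell(f^\circ,f)=2\operatorname{mmse}(\Phi\mid Y^t,U)\le4r.$$
Consequently,
$$\mathbb E\,\ell(f'',f)\le8r+2\,\mathbb E\,\ell(f',f'').\tag{11}$$
Since $g'$ and $g''$ are the conditional densities of $Y_{t+1}$ with and without $U$,
$$\mathbb E\,\mathbb K(g',g'')=I(U;Y_{t+1}\mid Y^t)\le2\Delta/m'.\tag{12}$$

If $h$ is known, then $g'-g''=\varepsilon(f'-f'')$. For $1\le p\le2$, inequalities (4) and (12) give
$$\mathbb E\|f'-f''\|_p^p\lesssim\Big(\frac{\Delta}{\varepsilon^2m'}\Big)^{p/2}\lesssim\Big(\frac{\sqrt\theta\,n}{N_*}\Big)^p.$$

If $h$ is unknown, then $\|g'-f'\|_1\le2\theta$ and $\|g''-f''\|_1\le2\theta$. Hence
$$\mathbb E\|f'-f''\|_1\le2\sqrt{\Delta/m'}+4\theta\lesssim\sqrt{\theta n/N}+\theta.$$

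For $\ell_H$, apply (10) conditionally on $Y^t$, with a fresh clean observation $X$:
$$\mathbb E\,\ell_H(f',f'')\le\mathbb E\,\mathbb K(f',f'')=I(U;X\mid Y^t)\le\frac1\lambda\Big(\frac{2\Delta}{m'}+\frac\Delta m\Big)\le\frac{3\Delta}{8n}.$$
This is $\lesssim\theta n/N_*$ in Theorem 3 and $\lesssim\theta$ in Theorem 4.

By (11), the asserted inequality holds on average under every finitely supported prior. Apply Lemma 3 with squared loss on the closed convex hull of $\Phi(\mathcal D)$. We obtain one estimator $\tilde\Phi$ of $\Phi(f)$ that satisfies the inequality at every parameter.

Take a sequence $(f_j)$ whose image is dense in $\Phi(\mathcal D)$. Let $\tilde f$ be the first $f_j$ such that $\|\Phi(f_j)-\tilde\Phi\|$ is within $e^{-n}$ of its infimum. Then $\ell(\tilde f,f)^{1/2}\le2\|\tilde\Phi-\Phi(f)\|+e^{-n}$. This proves Theorem 4 and the first part of Theorem 3.

*Step 2: $p>2$.* We use the Mazur map $\mu(y)=\operatorname{sgn}(y)|y|^{p/2}$, as in the extrapolation argument of Matoušek [14]. For every $\eta>0$,
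$$2^{2-p}|y-z|^p\le|\mu(y)-\mu(z)|^2\le\eta|y|^p+C_{p,\eta}|y-z|^p.\tag{13}$$
The left inequality holds because, for fixed $|y-z|$, the difference is smallest at $y=-z$. The right one follows from the mean value theorem and Young's inequality.

Let $\mathcal R(m)$ be the Bayes risk based on $Y^m$, attained by an estimator $a$ with values in $[0,B]$. Suppose $\varepsilon m\ge64n$. Apply Lemma 6 with $m_0=m'=m$, $\lambda=8n/m$ and $\Phi=\mu(f-a)\in L^2(\Omega)$. Estimating $\Phi$ by $\mu(\check f-a)$ and using (13), we may take
$$v=\eta\mathcal R(m)+C_{p,\eta}\,r.$$

With $f',f'',f^\circ$ as before, (13) gives $\mathbb E\,\ell_p(f',f)\le\mathbb E\,\ell_p(f^\circ,f)\le2^pv$. By (4) and (12),
$$\mathbb E\,\ell_p(f',f'')\le B^{p-2}\,\mathbb E\|f'-f''\|_2^2\lesssim\Big(\frac n{\varepsilon^2m}\Big)^2.$$
Choose $\eta$ so that $2^{2p-1}\eta=1/18$. Since $t<3m$, we get
$$\mathcal R(3m)\le\frac1{18}\mathcal R(m)+C_1r+C_1\Big(\frac n{\varepsilon^2m}\Big)^2,$$
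where $C_1$ depends only on $p$ and $B$.

At $m_*=\lceil64n/\varepsilon\rceil$ we have $\mathcal R(m_*)\le B^p$ and $n/(\varepsilon^2m_*)\ge1/65$. Induction along $m=3^jm_*$ gives
$$\mathcal R(m)\le C_2\Big[r+\Big(\frac n{\varepsilon^2m}\Big)^2\Big],\qquad C_2=\max(18C_1,65^2B^p).$$
Since $\mathcal R$ is nonincreasing, $\mathcal R(N)\lesssim r+(n/N_*)^2$. Lemma 3, with action space $\{a\in L^2(\Omega):0\le a\le B\}$, completes the proof. □

### 4.3. Tests and functionals

Let $\mathcal F$ be any class of densities, and let $\tau$ map $\mathcal F$ into a separable metric space with distance $\rho$. An estimator $T$ has *accuracy* $\alpha>0$ if
$$\mathbb P_f\big(\rho(T,\tau(f))>\alpha\big)\le1/4\qquad\text{for all }f\in\mathcal F.$$

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $h$ be any known density, and suppose that $n$ clean observations give accuracy $\alpha$.*

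*(a) If $\tau$ takes values in a Hilbert space, then $N\ge C(n+\theta n^2/\varepsilon^2)$ mixture observations give accuracy $100\alpha$.*

*(b) In any separable metric space, $N\ge Cn^2/\varepsilon^2$ mixture observations give accuracy $C\alpha\ln\ln(20n/\varepsilon)$.*

**Remark 5.** Part (a) covers every test between two composite hypotheses: take $\tau\in\{0,1\}$ and $\alpha=1/300$. It also covers all real functionals and, by Lemma 1, density estimation in Hellinger distance and in $L^p$, $p\le2$. We do not know whether the iterated logarithm in (b) is necessary.

*Proof.* Run the clean estimator on $48j$ independent samples, using $n_j=48jn$ observations. Let $T_j$ be an output within $2\alpha$ of more than half of the outputs, if there is one, and any output otherwise. By Hoeffding's inequality, its error exceeds $3\alpha$ with probability at most $e^{-6j}$. When $T_j$ is applied to a thinned sample of expected size at least $8n_j$, (5) bounds its failure probability by $\beta_j=2^{-j}/40$. Fix a finitely supported prior on $\mathcal F$.

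(a) The Gaussian kernel is positive definite [20]. Hence there is a continuous map $\Psi$ into the unit sphere of a separable Hilbert space with
$$\|\Psi(x)-\Psi(y)\|^2=2-2\exp\big(-\rho(x,y)^2/(100\alpha)^2\big).$$
Apply Lemma 6 with $\Phi=\Psi(\tau(f))$, $m_0=0$, $m=m'=\lfloor N/2\rfloor$ and $\lambda=8n_5/m$. Since $n/\varepsilon\le n+\theta n^2/\varepsilon^2$, a large $C$ ensures $\lambda\le\varepsilon/8$ and $\Delta\le0.002$. The estimator $\Psi(T_5)$ allows $v=18/100^2+2\beta_5<0.0034$.

Pinsker's inequality for the posterior laws gives
$$\mathbb E\big\|\mathbb E[\Phi\mid Y^t,U]-\mathbb E[\Phi\mid Y^t]\big\|^2\le2I(U;f\mid Y^t)\le4\Delta.$$
Therefore $\operatorname{mmse}(\Phi\mid Y^t)\le2v+4\Delta\le1/64$. By Lemma 3 and Markov's inequality, some estimator $\tilde\Psi$ is within $1/4$ of $\Psi(\tau(f))$ with probability at least $3/4$, for every $f$.

Return the first point $x$ of a dense sequence with $\|\Psi(x)-\tilde\Psi\|<1/2$, if there is one. On the preceding event it exists and $\|\Psi(x)-\Psi(\tau(f))\|<1$. This implies $\rho(x,\tau(f))\le100\alpha$.

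(b) We may take $N=\lceil Cn^2/\varepsilon^2\rceil$. Apply $T_1$ to all subsequences of length $n_1$ of the first $m_0=\lceil8n_1/\varepsilon\rceil$ observations, as in [2]. This gives a list of at most $2^{m_0}$ candidates. Let $U$ be a candidate nearest to $\tau=\tau(f)$. Then
$$I(U;f\mid Y^{m_0})\le m_0,\qquad\mathbb P(\rho(U,\tau)>3\alpha)\le\beta_1.$$

We reduce the information in stages. Put
$$\delta=4096\cdot48^2\,n^2/N_*,\qquad L_j=2^{2^j+4},\qquad x_j=2\delta\,8^{j+1}L_{j+1}.$$
Let $k\ge0$ be the least integer with $x_k\ge m_0$. The stages are $j=k,\dots,1$. At the start of stage $j$ we have a time $t$ and a candidate $U$ with $I(U;f\mid Y^t)\le x_j$. Given $f$, the later observations are independent of $(U,Y^t)$.

Take the next $L_j$ blocks of size $m_j=\lceil N/(2^{j+2}L_j)\rceil$, and put $\lambda=8n_j/m_j$. Minimality of $k$ gives $8^jL_j<m_0/(2\delta)$. Together with $m_0\le432n/\varepsilon$, this implies
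$$\frac{\varepsilon N}{2^{j+2}L_j}\ge64n_j.$$
Thus $\lambda\le\varepsilon/8$, and Theorem 2 applies to each block with $\Delta\le\delta8^jL_j$. Also $L_jm_j\le N/2^{j+1}$, so all stages fit into the sample.

By the chain rule, some block carries conditional information at most $x_j/L_j$ about $U$. Let $t'$ be the time just before that block, and let $Z=Z^{m_j}$ be a fresh thinned sample. Then
$$I(U;Z\mid Y^{t'})\le x_j/L_j+\delta8^jL_j=x_{j-1}.$$
Draw $U'$ from the conditional law of $U$ given $(Y^{t'},Z)$, using independent randomness. By data processing, $I(U';f\mid Y^{t'})\le x_{j-1}$. The pairs $(U',T_j(Z))$ and $(U,T_j(Z))$ have the same law. Hence, for every $b>0$,
$$\mathbb P(\rho(U',\tau)>b+6\alpha)\le\mathbb P(\rho(U,\tau)>b)+2\beta_j.$$
Continue with $(t',U')$.

After the last stage, $\rho(U,\tau)\le(6k+3)\alpha$ except with probability $1/16$. Moreover $I(U;f\mid Y^t)\le x_0=1024\delta\le1/50$ for large $C$. Draw the final candidate from the law of $U$ given $Y^t$. By Pinsker's inequality, its failure probability is at most $1/16+1/10<1/4$.

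Lemma 3, applied to probability vectors on the list, removes the prior. Finally, $k\lesssim\ln\ln(20n/\varepsilon)$ because $\delta$ is bounded below by an absolute constant. Enlarging $C$ gives the claim. □

## 5. Examples

**Example 1 (the worst change of exponent).** Fix $\theta$ and use the loss $\ell_1$. If $R_0(n,\mathcal F)=O(n^{-\gamma})$, Theorem 3 with $n=\lfloor N^{1/(1+\gamma)}\rfloor$ gives, for every known $h$,
$$R_\theta(N,\mathcal F)=O\big(N^{-\gamma/(1+\gamma)}\big).\tag{14}$$
For each $0<\gamma\le1$, one fixed class attains this order. Let $h\equiv1$, and let $\mathcal F$ be the union over $j\ge1$ of the families (6) with
$$a=0,\qquad q=2^{-j},\qquad M=\lceil q^{-(1-\gamma)/\gamma}\rceil.$$

Given clean data, let $S$ be the proportion of observations with first coordinate below $1/2$. Let $\hat q$ be a point of $\{0\}\cup\{2^{-j}:j\ge1\}$ nearest to $S$. Estimate the signs at level $\hat q$ as in Lemma 4, and return $2\cdot\mathbf 1_{[1/2,1]}$ if $\hat q=0$.

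If $\hat q\ne q$, then $|S-q|\ge q/4$ and the error is at most $2(q+\hat q)\le20|S-q|$. This event contributes at most $80\operatorname{Var}(S)/q\le80/n$ to the risk. The event $\hat q=q$ contributes at most $2q\exp(-nq^{1/\gamma}/2)$. Hence $R_0(n,\mathcal F)=O(n^{-\gamma})$.

In the mixture, the right side of (8) is at most $4N_*q^{(1+\gamma)/\gamma}/\theta$. Choose the largest $q=2^{-j}$ for which this is at most $1/4$. Lemma 4 gives $R_\theta(N,\mathcal F)\ge q/4$, which matches (14).

**Example 2 (squaring is necessary).** Let $h\equiv1$ and $n\ge4$. Take the two densities (6) with $M=1$, $a=0$ and $q=2/n$. With $n$ clean observations they can be distinguished with both error probabilities at most $e^{-2}<1/4$.

In the mixture, error probabilities at most $1/4$ require $N\ell_H(g_+,g_-)\ge1/4$. By (8), this forces
$$N\ge\frac{\theta n^2}{64\,\varepsilon^2}.$$
Since $\ell_H(g_+,g_-)\le\|g_+-g_-\|_1\le4/n$, it also forces $N\ge n/16$. The order $n+\theta n^2/(1-\theta)^2$ in Theorem 5(a) is therefore optimal, uniformly in $\theta\in(0,1)$.
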